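# On the Approximation of Submodular Functions on Large Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone submodular function on $n$ elements can be polynomially far from every coverage function. We ask how many elements can be kept so that the function becomes simple, up to a factor $\theta$, on *every* subset of the kept elements. The answer has a phase transition at $\theta=e/(e-1)$. For fixed $\theta$, our main results are:

- If $\theta>e/(e-1)$, every monotone submodular function is $\theta$-approximated by a concave function of additive weights on some set of $\exp(\Theta((\log n)^{1/3}))$ elements, and this is tight.
- If $\theta<e/(e-1)$, there are functions for which only $O(\log n)$ elements can be kept.
- If $\theta>e/(e-1)$, every matroid rank function is $\theta$-approximated by a coverage function on some set of $\exp(\Theta(\sqrt{\log n}))$ elements. This is also tight, and below the threshold the size is bounded.

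We also determine, up to constants in the exponent, how both sizes grow with $\theta$.

## 1 Introduction

Devanur, Dughmi, Schwartz, Sharma and Singh [9] compare classes of submodular functions by asking how well one class approximates another at every set. They show that coverage functions approximate budgeted additive functions within exactly
$$\kappa:=\frac{e}{e-1}.$$
They also observe that for general monotone submodular functions, and even for matroid rank functions, the factor is polynomial in the size of the ground set.

A lower bound of this kind does not say where the complexity of a function lies. Deleting some elements might leave a simple function, or every large part of the ground set might be complex. This leads to our question.

> Given $\theta$, how large a set $M$ can always be found such that $f$ is $\theta$-approximated, on all subsets of $M$, by a function from a simple class?

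The authors of [9] liken their notion of approximation to metric embeddings, and there the corresponding question has a well-known answer. The largest subset of an $n$-point metric that is guaranteed to embed in Hilbert space has logarithmic size for distortion below $2$ and polynomial size for distortion above $2$ [5]. We show that submodular functions also have a threshold, that it is $\kappa$, and that the sizes above it lie strictly between polylogarithmic and polynomial.

### 1.1 Our Results and Techniques

Besides coverage and budgeted additive functions, we consider *concave additive* functions $S\mapsto\varphi(\sum_{x\in S}a_x)$ with $\varphi$ concave. They include budgeted additive functions and the square roots used by Goemans et al. [12]. Table 1 summarizes the results.

| Input class | Output class | $1<\theta<\kappa$ | $\theta>\kappa$ |
|---|---|---|---|
| Monotone submodular | Concave additive | unbounded, $O(\log n)$ | $\exp(\Theta((\log n)^{1/3}))$ |
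| Matroid rank | Budgeted additive | $\exp(\Theta(\sqrt{\log n}))$ | $\exp(\Theta(\sqrt{\log n}))$ |
| Matroid rank | Coverage | $\Theta(1)$ | $\exp(\Theta(\sqrt{\log n}))$ |
| Monotone submodular | Coverage | $\Theta(1)$ | unbounded; see Corollary 1.4 |

*Table 1: The size of the largest set that can be guaranteed, for fixed $\theta$. The entries $\Theta(1)$ follow from the hard example of [9].*

To find a good set of size $m$, we maintain a concave upper bound on $f$ in terms of cardinality. Whenever a noticeable fraction of the elements obeys a better bound, we pass to that fraction. When this stops, almost every element makes as much progress as a step of the greedy algorithm would. A random sample then loses only a factor close to $\kappa$, on all of its subsets at once.

The exponent $1/3$ comes from three logarithms. There are $\log m$ scales of cardinality, the bound can improve $\log m$ times at each scale, and each improvement shrinks the ground set by a power of $m$. A weighted sum of laminar matroids shows that all three are necessary.

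Below the threshold we turn an arbitrary graph into a monotone submodular function by truncating its alternating independence polynomial at zero. Cliques and independent sets of the same size receive values whose ratio approaches $\kappa$, so a Ramsey graph gives a hard function.

For coverage functions we use the matroid of low-degree polynomials. In every large subset of it, intersecting with a random hyperplane causes a drop in rank that no coverage function can imitate.

### 1.2 Related Work

Approximation on the entire ground set is studied in [3, 4, 6, 9, 10, 12]. The upper bounds there give, for constant $\theta$, good sets of only constant size. Ramsey's theorem gives a size that tends to infinity very slowly (see Section 3). We know of no earlier work on the question posed here.

The closest earlier result is due to Balcan and Harvey [4]. They show that a matroid rank function is close to a concave function of cardinality on *most* sets of each size. Feldman and Vondrák [11] approximate submodular functions by juntas, again on most sets. We allow no exceptional sets, and shrink the ground set instead.

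The metric version of the question originates with Bourgain, Figiel and Milman [7], and its phase transition is due to Bartal, Linial, Mendel and Naor [5]. For normed spaces, almost symmetric systems of vectors were studied by Amir and Milman [2], and the size $\exp(c\sqrt{\log n})$ appears in a theorem of Alon and Milman [1].

We borrow several ideas, and prove them in the form we need.

- The greedy recurrence is that of Nemhauser, Wolsey and Fisher [16]. Confining bad extensions to a small set determined by a prefix is in the spirit of Kleitman and Winston [14].
- The monotonicity of ratios of the independence polynomial comes from work on the Lovász Local Lemma [17, 18].
- Lemma 4.1 is a weak finite-field form of theorems of Macaulay [15] and Green [13].
- Chekuri, Ueltzen and Vondrák [8] use polynomial matroids with random hyperplanes to show that pairwise independence does not suffice for submodular maximization. Their argument concerns the whole space, whereas ours must apply to every large subset.

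### 1.3 Preliminaries and Formal Statement of Results

All set functions are defined on a ground set $U$ of size $n$ and vanish on $\emptyset$. We write $f(x)=f(\{x\})$, $S+x=S\cup\{x\}$ and $f(x\mid P)=f(P+x)-f(P)$. Let $\mathsf{Sub}$ be the class of monotone submodular functions and $\mathsf{Mat}$ the class of matroid rank functions.

**Definition 1 (Output classes).** Let $a(S)=\sum_{x\in S}a_x$, with all $a_x\ge0$. A function $g$ is

- *budgeted additive* ($\mathsf{BA}$) if $g(S)=\min\{b,a(S)\}$ for some $b\geq 0$;
- *concave additive* ($\mathsf{CA}$) if $g(S)=\varphi(a(S))$ for a nondecreasing concave $\varphi$ with $\varphi(0)=0$;
- a *coverage function* ($\mathsf{Cov}$) if $g(S)=\sum_{T:\,T\cap S\ne\emptyset}w_T$ for weights $w_T\ge0$, $T\subseteq U$.

**Definition 2.** The function $g$ *$\theta$-approximates $f$ on $M$* if $f(S)\le g(S)\le\theta f(S)$ for all $S\subseteq M$. We denote by $R(\mathcal F,\mathcal G;n,\theta)$ the largest $m$ such that every $f\in\mathcal F$ on $n$ elements is $\theta$-approximated on some $m$-element set by some $g\in\mathcal G$.

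We use the following theorem of Devanur et al.

**Theorem 1.1 ([9]).** *Every budgeted additive function is $\kappa$-approximated by a coverage function. For every $\theta<\kappa$ there is a $k$ such that $\min\{|S|,k\}$ on $k^2$ elements is not $\theta$-approximated by any coverage function.*

Interpolating $\varphi$ linearly between the finitely many values $a(S)$ writes a concave additive function as a sum of budgeted additive functions. So the first statement extends to $\mathsf{CA}$.

In the results below, $n$ is sufficiently large and the implied constants depend only on the fixed parameter.

**Theorem 1.2.**

*(a) Fix $\theta_0>\kappa$. For all $\theta_0\le\theta\le n$,*
$$\log R(\mathsf{Sub},\mathsf{CA};n,\theta)=\Theta\big((\log n)^{1/3}(\log\theta)^{2/3}\big).$$

*(b) Fix $1<\theta<\kappa$. Then $R(\mathsf{Sub},\mathsf{CA};n,\theta)$ tends to infinity with $n$, and is $O(\log n)$.*

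**Theorem 1.3.**

*(a) Fix $\theta_0>1$. For all $\theta_0\le\theta\le n$ and $\mathcal G\in\{\mathsf{BA},\mathsf{CA}\}$,*
$$\log R(\mathsf{Mat},\mathcal G;n,\theta)=\Theta\big(\sqrt{\log n\,\log\theta}\big).$$

*(b) The same holds for $\mathcal G=\mathsf{Cov}$ if $\theta_0>\kappa$. For fixed $\theta<\kappa$, the size $R(\mathsf{Mat},\mathsf{Cov};n,\theta)$ is bounded.*

For general functions and coverage functions we obtain the threshold for unboundedness, but not the exact exponent.

**Corollary 1.4.** *For fixed $\theta$, the size $R(\mathsf{Sub},\mathsf{Cov};n,\theta)$ is bounded if $\theta<\kappa$ and tends to infinity if $\theta>\kappa$. If $\theta>\kappa^2\approx2.503$, it lies between $\exp(\Omega((\log n)^{1/3}))$ and $\exp(O(\sqrt{\log n}))$.*

Sections 2 and 3 prove the two parts of Theorem 1.2. Section 4 proves Theorem 1.3 and the corollary. Appendix A shows that, above the threshold, the largest set for $\mathsf{CA}$ that can be found with polynomially many value queries has size $\Theta(\log n)$.

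## 2 Approximating Submodular Functions by Concave Additive Functions Above the Threshold

We begin with two preparatory lemmas. The first equalizes the singleton values.

**Lemma 2.1.** *Let $f\in\mathsf{Sub}$ and let $h\ge2$ be an integer. There is a set $A$ of size at least $\sqrt{n/2}/h$ such that either*

1. *an additive function $(1-2^{1-h})^{-1}$-approximates $f$ on $A$, or*
2. *after scaling $f$, we have $1\le f(x)\le2$ for all $x\in A$.*

*Proof.* If half of the elements have value zero, then $f$ vanishes on their subsets and the first case holds. Otherwise group the elements of positive value by $\lfloor\log_2f(x)\rfloor$. A group of size at least $\sqrt{n/2}$ gives the second case.

If there is no such group, at least $\sqrt{n/2}$ groups are nonempty. Take one element from each nonempty group whose index is in the most frequent residue class modulo $h$. Consecutive values differ by a factor of at least $2^{h-1}$. Hence every nonempty subset $S$ of these elements satisfies
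$$f(S)\le\sum_{x\in S}f(x)\le\frac{\max_{x\in S}f(x)}{1-2^{1-h}}\le\frac{f(S)}{1-2^{1-h}}.\qquad\square$$

The second lemma controls all subsets of a random sample.

**Lemma 2.2.** *Let $0<\varepsilon<1$, $\delta=(8m)^{-1/\varepsilon}$ and $|A|\ge m^2$. For each $P\subseteq A$ and $k\in[m]$, let $B(P,k)\subseteq A$ have size at most $\delta|A|$. Draw $x_1,\dots,x_m$ independently and uniformly from $A$. With probability at least $1/6$, they are distinct and every nonempty subsequence $y_1,\dots,y_k$ has fewer than $\varepsilon k$ bad steps. Here step $i$ is* bad *if $y_i\in B(\{y_1,\dots,y_{i-1}\},k)$.*

*Proof.* Fix the positions of a subsequence of length $k$. Conditioned on the earlier elements, each step is bad with probability at most $\delta$. So at least $\varepsilon k$ steps are bad with probability at most $2^k\delta^{\varepsilon k}$. The sum over all subsequences is at most $\sum_{k\ge1}(2m\delta^\varepsilon)^k=1/3$. A repetition occurs with probability at most $\binom m2/|A|\le1/2$. $\square$

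The next lemma is the main step.

**Lemma 2.3.** *Let $0<\varepsilon<1$, $\gamma>1$ and $m\ge2$. Put*
$$\delta=(8m)^{-1/\varepsilon},\qquad N=\Big(1+\frac{2\ln m}{\ln\gamma}\Big)\frac{2\ln(2m)}{\ln\gamma}.$$
*Suppose that $f\in\mathsf{Sub}$ satisfies $1\le f(x)\le2$ on a set $A_0$ with $|A_0|\ge m^2\delta^{-N}$. Then there are an $m$-element set $M\subseteq A_0$ and a nondecreasing concave function $u$ with $u(0)=0$ such that*
$$f(S)\le u(|S|)\le\frac{\gamma}{1-e^{\varepsilon-1}}\,f(S)\qquad\text{for all }S\subseteq M.$$

*Proof.* We maintain a nonempty set $A$ and a nondecreasing concave function $u:\mathbb R_+\to\mathbb R_+$ with $u(0)=0$ and
$$f(S)\le u(|S|)\qquad\text{for all }S\subseteq A. \tag{1}$$
Initially $A=A_0$ and $u(z)=2z$. For $P\subseteq A$ and $k\in[m]$, define
$$B(P,k)=\{x\in A:\ f(P)+k\,f(x\mid P)<u(k)/\gamma\}.$$

Suppose that some $B=B(P,k)$ has more than $\delta|A|$ elements. Let $\lambda=\max_{x\in B}f(x\mid P)$. We *update* by replacing $A$ with $B$ and $u$ with
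$$u'(z)=\min\{u(z),\ f(P)+\lambda z\}.$$
This preserves (1), because $f(S)\le f(P\cup S)\le f(P)+\lambda|S|$ for $S\subseteq B$. Also $u'(k)<u(k)/\gamma$.

To count the updates, let $Z=\{1,\gamma^{1/2},\gamma,\gamma^{3/2},\dots\}\cap[1,m]$ and
$$\Phi=\sum_{z\in Z}\ln u(z).$$
By (1), $u(z)\ge u(1)\ge1$ for $z\in Z$. Hence $0\le\Phi\le|Z|\ln(2m)$ at all times. In an update, let $z$ be the largest point of $Z$ with $z\le k$. Then $k\le\sqrt\gamma\,z$, and concavity gives
$$u'(z)\le u'(k)<\frac{u(k)}{\gamma}\le\frac kz\cdot\frac{u(z)}\gamma\le\frac{u(z)}{\sqrt\gamma}.$$
No other term of $\Phi$ increases, so $\Phi$ drops by at least $\frac12\ln\gamma$. There are therefore at most $N$ updates, and $|A|\ge m^2$ throughout.

When no update is possible, Lemma 2.2 applies. Let $M$ be a sample with the properties stated there. Consider a nonempty $S=\{y_1,\dots,y_k\}\subseteq M$, listed in sample order, and put
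$$\tau=u(k)/\gamma,\qquad P_i=\{y_1,\dots,y_i\},\qquad \Delta_i=\max\{0,\tau-f(P_i)\}.$$
Monotonicity gives $\Delta_i\le\Delta_{i-1}$. If step $i$ is not bad, then $f(y_i\mid P_{i-1})\ge(\tau-f(P_{i-1}))/k$, and so $\Delta_i\le(1-1/k)\Delta_{i-1}$. More than $(1-\varepsilon)k$ steps are not bad. Thus $\Delta_k\le e^{\varepsilon-1}\tau$, which gives $f(S)\ge(1-e^{\varepsilon-1})u(k)/\gamma$. $\square$

For the matching example we need to remove the freedom in the weights of a concave additive function.

**Lemma 2.4.** *Suppose that $f\in\mathsf{Sub}$ takes the same positive value on all singletons, and that some $g\in\mathsf{CA}$ $\theta$-approximates $f$ on $M$. Then there is $M'\subseteq M$ with $|M'|\ge\sqrt{|M|}$ such that $f(S')\le3\theta f(S)$ whenever $S,S'\subseteq M'$ have the same size.*

*Proof.* Write $g=\varphi\circ a$. All weights in $M$ are positive, so we may group them by $\lfloor\log_2a_x\rfloor$. If some group has at least $\sqrt{|M|}$ elements, let it be $M'$. Then $a(S')\le2a(S)$, and by concavity $f(S')\le g(S')\le2g(S)\le2\theta f(S)$.

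Otherwise let $M'$ contain one element of each nonempty group. If $x$ is the heaviest element of $S'$, then $a(S')\le3a_x$. Hence $f(S')\le3g(x)\le3\theta f(x)\le3\theta f(S)$. $\square$

*Proof of Theorem 1.2(a).*

**Lower Bound:** Choose $\varepsilon$, depending only on $\theta_0$, such that $(1-e^{\varepsilon-1})\theta_0>1$. Put $\gamma=(1-e^{\varepsilon-1})\theta$, so that $\log\gamma=\Theta(\log\theta)$. For a small constant $c>0$, let
$$m=\big\lfloor\exp\big(c(\log n)^{1/3}(\log\theta)^{2/3}\big)\big\rfloor.$$
If $m\le\theta$, then $\sum_{x\in S}f(x)$ approximates $f$ within $\theta$ on any $m$ elements. So assume $m>\theta$. Then $N=O(\log^2m/\log^2\theta)$, and
$$\log(m^2\delta^{-N})=O\Big(\frac{\log^3m}{\log^2\theta}\Big)=O(c^3\log n).$$
For small $c$ this gives $m^2\delta^{-N}\le\sqrt{n/2}/3$. Apply Lemma 2.1 with $h=3$. Its first case gives the factor $4/3<\kappa$. In its second case, Lemma 2.3 gives the factor $\theta$.

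**Upper Bound:** Let $L=\lceil6\theta\rceil+2$, let $I\ge1$ be an integer, and put $m=L^{3I}$. The ground set consists of the leaves of the complete $m$-ary tree of depth $I^2$, so it has $L^{3I^3}$ elements.

We define capacities $c_i(t)$ for $i\in[I]$ and $0\le t<I^2$. Start with $c_i(0)=L^{2i+I}$. In passing from $t-1$ to $t$, divide the capacity with index $i\equiv t\pmod I$ by $L$, and leave the others unchanged. All capacities are integers between $1$ and $m$.

Let $r_i$ be the rank function of the laminar matroid whose independent sets have at most $c_i(t)$ leaves below each node of depth $t$, for all $t<I^2$. Define
$$f=\sum_{i=1}^IL^{-i}r_i,\qquad \psi_t(k)=\sum_{i=1}^IL^{-i}\min\{k,c_i(t)\}.$$
All singletons have the same positive value under $f$.

We first show that for each $1\le t<I^2$ there is an integer $k\in[m]$ with
$$\psi_{t-1}(k)\ge\frac{L-1}2\,\psi_t(k). \tag{2}$$
Let $i$ be the index whose capacity drops at time $t$, and take $k=c_i(t-1)$. Then $\psi_{t-1}(k)\ge L^{-i}k$. For $j\le i$ we have $c_j(t)=L^{2(j-i)-1}k$. Consequently
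$$\psi_t(k)\le L^{-i}k\Big(\sum_{j\le i}L^{j-i-1}+\sum_{j>i}L^{i-j}\Big)\le\frac{2}{L-1}\,L^{-i}k,$$
which proves (2).

Now let $M'$ be any set of at least $m^3$ leaves. Call a node *heavy* if at least $m$ elements of $M'$ lie below it. Let $t$ be the largest depth of a heavy node; then $t<I^2$. No node of depth $t$ has a heavy child, so each has fewer than $m^2$ elements of $M'$ below it. Hence more than $m$ nodes of depth $t$ meet $M'$. In particular $t\ge1$.

Take $k$ from (2), and choose two subsets of $M'$.

- Let $S$ consist of $k$ elements below one heavy node of depth $t$. Then $f(S)\le\psi_t(k)$.
- Let $S'$ consist of $k$ elements below distinct nodes of depth $t$. Any subset of $S'$ of size at most $c_j(t-1)$ is independent in the $j$-th matroid. Indeed, nodes of depth at least $t$ contain at most one of its elements, and nodes of smaller depth have capacity at least $c_j(t-1)$. So $f(S')\ge\psi_{t-1}(k)$.

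By (2), $f(S')>3\theta f(S)$. Lemma 2.4 now shows that no concave additive function $\theta$-approximates $f$ on a set of $m^6=L^{18I}$ elements.

Finally, take $I=\lceil(\log n/\log L)^{1/3}\rceil$ and restrict $f$ to any $n$ leaves. Since $\theta_0\le\theta\le n$, we get
$$\log R\le18I\log L=O\big((\log n)^{1/3}(\log\theta)^{2/3}\big).\qquad\square$$

## 3 Approximating Submodular Functions by Concave Additive Functions Below the Threshold

The following lemma shows that the loss in the greedy recurrence can be realized along an arbitrary graph.

**Lemma 3.1.** *For every graph $G$ on $U$ and every integer $k\ge2$, there is $f\in\mathsf{Sub}$ with value $1$ on every clique of size $k$ and value $1-(1-1/k)^k$ on every independent set of size $k$.*

*Proof.* Let $p=1/k$, let $\Gamma(x)$ be the set of neighbors of $x$, and define
$$Q(S)=\sum_{J\subseteq S,\ J\text{ independent}}(-p)^{|J|}.$$
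For $x\notin S$, splitting the sum according to whether $x\in J$ gives
$$Q(S+x)=Q(S)-p\,Q(S\setminus\Gamma(x)). \tag{3}$$
Call $S$ *positive* if $Q(T)>0$ for every $T\subseteq S$. For positive $S$ and $x\notin S$, put $\alpha(x,S)=Q(S+x)/Q(S)$. By (3), $\alpha(x,S)<1$.

We claim that
$$\alpha(x,T)\ge\alpha(x,S)\qquad\text{for positive }S,\ T\subseteq S,\ x\notin S. \tag{4}$$
We use induction on $|S|$. List $S\cap\Gamma(x)$ as $y_1,\dots,y_s$, and let $S_j=(S\setminus\Gamma(x))\cup\{y_1,\dots,y_{j-1}\}$. Each $\alpha(y_j,S_j)$ lies in $(0,1)$, and $|S_j|<|S|$. Telescoping and the induction hypothesis give
$$\frac{Q(T)}{Q(T\setminus\Gamma(x))}=\prod_{j:\,y_j\in T}\alpha(y_j,S_j\cap T)\ \ge\ \prod_{j=1}^s\alpha(y_j,S_j)=\frac{Q(S)}{Q(S\setminus\Gamma(x))}.$$
Together with (3), this proves (4). It follows that if $S$ is positive and $Q(S+x)>0$, then $S+x$ is positive.

Let $Q_+$ equal $Q$ on positive sets and $0$ elsewhere. For all $S$ and $x\notin S$,
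$$Q_+(S)-Q_+(S+x)=\min\{Q_+(S),\ p\,Q_+(S\setminus\Gamma(x))\}. \tag{5}$$
If $S$ is not positive, both sides vanish. If $S$ is positive, the previous paragraph gives $Q_+(S+x)=\max\{0,Q(S+x)\}$, and (5) follows from (3).

The right side of (5) is nonnegative, so $Q_+$ is nonincreasing. This in turn makes the right side nonincreasing in $S$. Therefore $f=1-Q_+$ is monotone and submodular, and $f(\emptyset)=0$.

A clique of size $k$ has $Q=1-kp=0$, so its value is $1$. An independent set of size $k$ is positive and has $Q=(1-p)^k$. $\square$

*Proof of Theorem 1.2(b).*

**Lower Bound:** Fix $m$, and let $n$ be large. Apply Lemma 2.1 with $h$ so large that its first case gives a factor at most $\theta$. We may then assume that $1\le f(x)\le2$ on a large set. Color its nonempty subsets $S$ of size at most $m$ by $\lfloor\log_{\sqrt\theta}f(S)\rfloor$. The number of colors does not depend on $n$. Ramsey's theorem yields an $m$-element set $M$ in which subsets of equal size have equal color.

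Let $\psi(j)$ be the average of $f$ over the $j$-subsets of $M$. The difference $\psi(j)-\psi(j-1)$ is the expected marginal value of the $j$-th element in a random order. So $\psi$ is nondecreasing and concave, and $\sqrt\theta\,\psi(|S|)$ approximates $f$ within $\theta$ on $M$.

**Upper Bound:** Since $\theta<\kappa$, we can fix $k$ with $\theta\,(1-(1-1/k)^k)<1$. Let $s=\lceil C\log n\rceil$, with $C$ large in terms of $k$. There is a graph on $n$ vertices in which every $s$ vertices contain both a clique and an independent set of size $k$.

To see this, choose a prime $q\in[s/(2k),s/k]$; for large $n$ we have $q\ge k$. Inside any $s$ vertices, arrange $kq$ of them as $[k]\times\mathbb F_q$. The graphs of the $q^2$ affine maps are $k$-sets, and any two of them share at most one vertex. So a uniformly random graph fails with probability at most
$$2n^s\big(1-2^{-\binom k2}\big)^{(s/2k)^2}<1.$$

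Let $f$ be given by Lemma 3.1 for this graph. Suppose that $g=\varphi\circ a$ approximates $f$ within $\theta$ on a set of $2s$ elements. Choose a $k$-clique $S'$ among the $s$ lightest elements, and an independent $k$-set $S$ among the other $s$. Then $a(S')\le a(S)$, and
$$1=f(S')\le g(S')\le g(S)\le\theta f(S)<1.$$
This contradiction shows that $R<2s$. $\square$

## 4 Approximating Matroid Rank Functions by Budgeted Additive and Coverage Functions

We first describe the hard matroid. Let $q$ be a prime. For $W\subseteq\mathbb F_q^D$, let $V_d(W)$ be the space of functions on $W$ that are restrictions of polynomials of degree at most $d$. Put $r_d(W)=\dim V_d(W)$. This is the rank function of the linear matroid that represents each point by its vector of monomial values. The matroid has no loops, and its rank is at most $K=\binom{D+d}{D}$.

Let $\ell$ be a uniformly random affine function on $\mathbb F_q^D$, and let $H=\{x:\ell(x)=0\}$. The events $x\in H$ have probability $1/q$ and are pairwise independent.

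**Lemma 4.1.** *For $d\ge1$ and every $W\subseteq\mathbb F_q^D$,*
$$\mathbb E\,r_d(W\cap H)\le\Big(\frac D{D+d}+\frac Kq\Big)r_d(W).$$

*Proof.* We first show that
$$d\cdot r_d(W)\le(D+d)\cdot r_{d-1}(W). \tag{6}$$
Order the monomials by degree, and then lexicographically. Call a monomial *standard* if its restriction to $W$ is not a linear combination of restrictions of smaller monomials. A multiple of a nonstandard monomial is nonstandard. If $\mathcal A_j$ is the set of exponent vectors of standard monomials of degree at most $j$, then $|\mathcal A_j|=r_j(W)$.

Extend each vector in $\mathcal A_j$ by a zeroth coordinate that makes its sum equal to $j$. Decreasing a positive coordinate of a vector in $\mathcal A_d$ by one then produces a vector in $\mathcal A_{d-1}$. Hence
$$d\,|\mathcal A_d|=\sum_{\alpha\in\mathcal A_d}\sum_{i=0}^D\alpha_i\le\sum_{\beta\in\mathcal A_{d-1}}\sum_{i=0}^D(\beta_i+1)=(D+d)\,|\mathcal A_{d-1}|,$$
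which is (6).

Next choose $X\subseteq W$ with $|X|=r_{d-1}(W)\le K$ such that no nonzero function in $V_{d-1}(W)$ vanishes on $X$. With probability at least $1-K/q$, the set $H$ misses $X$. In that case multiplication by $\ell$ is injective on $V_{d-1}(W)$. Its image lies in the kernel of the surjective restriction map $V_d(W)\to V_d(W\cap H)$. By (6),
$$r_d(W\cap H)\le r_d(W)-r_{d-1}(W)\le\frac D{D+d}\,r_d(W).$$
In the remaining case we use $r_d(W\cap H)\le r_d(W)$. $\square$

Coverage functions behave in the opposite way.

**Lemma 4.2.** *Let $W$ be the union of disjoint sets $X_1,\dots,X_q\subseteq\mathbb F_q^D$. Every coverage function $g$ satisfies*
$$\mathbb E\,g(W\cap H)\ge\frac1{2q}\sum_{i=1}^qg(X_i).$$

*Proof.* By linearity, we may assume that $g(S)$ is the indicator that $S$ meets a fixed set $T$. Suppose that $T$ meets exactly $j\ge1$ of the sets $X_i$. Pick $j$ distinct points of $T\cap W$, and let $Y$ count those lying in $H$. Pairwise independence gives
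$$\Pr[Y>0]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}=\frac j{q+j-1}\ge\frac j{2q}.\qquad\square$$

*Proof of Theorem 1.3.* Since $\mathsf{BA}\subseteq\mathsf{CA}$, Theorem 1.1 gives
$$R(\mathsf{Mat},\mathsf{BA};n,\theta)\le R(\mathsf{Mat},\mathsf{CA};n,\theta)\le R(\mathsf{Mat},\mathsf{Cov};n,\kappa\theta).$$
It therefore suffices to prove the lower bound for $\mathsf{BA}$ and the upper bound for $\mathsf{Cov}$. Boundedness for $\theta<\kappa$ follows by applying the second statement of Theorem 1.1 to the uniform matroid $\min\{|S|,k\}$ on $n$ elements.

**Lower Bound:** Let $r$ be a matroid rank function. For a small constant $c>0$, put
$$m=\big\lfloor\exp\big(c\sqrt{\log n\,\log\theta}\big)\big\rfloor,\qquad\varepsilon=1-1/\theta_0,\qquad\delta=(8m)^{-1/\varepsilon}.$$
If there are $m$ loops or $m$ independent elements, then $r$ is additive on them and we are done. Otherwise let $A$ be the set of non-loops, so that $|A|>n-m$ and $1\le r(A)<m$.

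As long as some $B\subseteq A$ has $|B|>\delta|A|$ and $r(B)<r(A)/\theta$, replace $A$ by $B$. This happens at most $\log m/\log\theta$ times. For small $c$, the final set has
$$|A|\ge(n-m)\,\delta^{\log m/\log\theta}\ge m^2.$$

Let $\rho=r(A)$. Define $B(P,k)$ as the span of $P$ within $A$ if $r(P)<\rho/\theta$, and as $\emptyset$ otherwise. These sets have size at most $\delta|A|$, so Lemma 2.2 provides an $m$-element set $M$.

Consider $S\subseteq M$. If $r(S)<\rho/\theta$, then every step of $S$ that is not bad increases the rank. In that case $r(S)\ge(1-\varepsilon)|S|\ge|S|/\theta$. In either case,
$$r(S)\le\min\{|S|,\rho\}\le\theta\,r(S).$$

**Upper Bound:** Let $L=\lceil4\theta\rceil+1$ and $D=\lceil\sqrt{\log n/\log L}\,\rceil$, and take $d=(L-1)D$. Then $K=\binom{LD}D$ lies between $L^D$ and $(eL)^D$. Choose a prime $q\in[LK,2LK]$. Since $q^D\ge L^{D^2}\ge n$, we may restrict $r=r_d$ to some $n$ points of $\mathbb F_q^D$.

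Suppose that a coverage function $g$ approximates $r$ within $\theta$ on a set $M$ with $|M|\ge qK^2$. Repeatedly remove a maximal independent set from what remains of $M$. This produces at least $qK$ nonempty sets, whose sizes are nonincreasing and at most $K$. So some $q$ consecutive sets $X_1,\dots,X_q$ have a common size $\rho\ge1$.

Their union $W$ has rank $\rho$, because $X_1$ spanned everything that remained when it was removed. Also $g(X_i)\ge r(X_i)=\rho$ for each $i$. Lemmas 4.2 and 4.1 give
$$\frac\rho2\le\mathbb E\,g(W\cap H)\le\theta\,\mathbb E\,r(W\cap H)\le\frac{2\theta\rho}L.$$
This contradicts $L>4\theta$. Hence $R<qK^2\le2L(eL)^{3D}$, and $\log R=O(\sqrt{\log n\,\log\theta})$. $\square$

*Proof of Corollary 1.4.* The upper bounds follow from Theorem 1.3, since $\mathsf{Mat}\subseteq\mathsf{Sub}$. The lower bounds follow from Theorem 1.2, since $R(\mathsf{Sub},\mathsf{Cov};n,\kappa\theta)\ge R(\mathsf{Sub},\mathsf{CA};n,\theta)$. $\square$

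## 5 Future Directions

Two questions are left open. The first is the gap in Corollary 1.4. For general monotone submodular functions and coverage functions, we only place the exponent between $1/3$ and $1/2$. We also do not know whether growth of this kind begins at $\kappa$ or at a larger constant, which is at most $\kappa^2$.

The second is the growth of $R(\mathsf{Sub},\mathsf{CA};n,\theta)$ at and below the threshold. Lemma 3.1 uses only graphs. A version for hypergraphs could give iterated logarithms, and perhaps further thresholds between $1$ and $\kappa$.

## Appendix A Finding the Subset with Value Queries

The sets of Theorem 1.2(a) are much larger than those an efficient algorithm can find. The negative part below uses the hidden-set functions of [12, 19].

**Theorem A.1.** *Fix $\theta>\kappa$. A randomized algorithm with polynomially many expected value queries finds, for any $f\in\mathsf{Sub}$, a set $M$ of size $\lfloor\log n\rfloor$ and a function $g\in\mathsf{CA}$ that $\theta$-approximates $f$ on $M$.*

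*Conversely, for every $C$ there is a $C'$ such that no algorithm with $n^C$ queries finds such a pair with $|M|\ge C'\log n$, with probability at least $1/2$, for every matroid rank function.*

*Proof.*

**Algorithm:** Lemma 2.1 needs only the singleton values. We run the procedure of Lemma 2.3 with $m=\lfloor\log n\rfloor$, as a sequence of trials. In each trial, sample $m$ elements of the current set $A$. Compute $B(P,k)$ for every subset $P$ of the sample and every $k\in[m]$, using $O(2^mn)$ queries. If one of these sets has more than $\delta|A|$ elements, update. Otherwise test the conclusion of Lemma 2.3 on the sample, and stop if it holds.

Apply Lemma 2.2 with every set $B(P,k)$ of more than $\delta|A|$ elements replaced by $\emptyset$. It shows that each trial updates or stops with probability at least $1/6$. The expected number of trials is thus at most $6(N+1)$.

**Hardness:** Fix an integer $L>\theta$, and put $c=\lceil(C+1)\log_2n\rceil$, $k=Lc$ and $p=1/(2eL)$. Let $B$ contain each element independently with probability $p$. Consider the matroid rank functions
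$$f_0(S)=\min\{|S|,k\},\qquad f_B(S)=\min\{|S|,\ k,\ c+|S\setminus B|\}.$$

For a fixed $S$, choose a subset of size $\min\{|S|,k\}$. If $f_B(S)\ne f_0(S)$, this subset contains more than $c$ elements of $B$. That has probability at most $\binom kcp^c\le2^{-c}$.

Fix the algorithm's coins, and let $(M,\varphi\circ a)$ be its output on $f_0$. With probability $1-o(1)$, it produces the same output on $f_B$. Suppose that $|M|\ge4k/p$, a bound which is $O(\log n)$. With probability $1-o(1)$, the heavier half of $M$ contains a $k$-set $S\subseteq B$, and the lighter half contains a $k$-set $S'$ disjoint from $B$. A $\theta$-approximation $g=\varphi\circ a$ would then satisfy
$$k=f_B(S')\le g(S')\le g(S)\le\theta f_B(S)=\theta c<k,$$
which is impossible. Averaging over the coins, there is a set $B$ for which the algorithm succeeds with probability $o(1)$. $\square$
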